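\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}

\title{Worst-Case Convergence of Particle Methods\\ for Mean-Field Control under Partial Observation}
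\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lauri\`ere, Tan and Yang proposed a likelihood-weighted $N$-particle approximation of partially observed mean-field control and left its convergence open. We prove convergence on $\R^d$ for bounded coefficients that are Lipschitz in the state and in the $1$-Wasserstein distance, with locally Lipschitz costs of quadratic growth and an initial law having a moment of order $p>2$. The convergence can be slower than every power of $N$. If the observation drift is bounded by $\kappa$ and the horizon is $T$, the worst-case error in the value under a fixed, sufficiently large bound on the $p$-th moment is
\[
\exp\Big(-(1+o(1))\,\frac{p^2}{8\kappa^2T}\,(\log\log N)^2\Big).
\]
Under such a bound on $\E\exp(|X_0|^\beta)$, $0<\beta\le1$, the worst-case rate is algebraic if and only if $\beta\ge 1/2$. A single model with all moments finite, which interacts only through the conditional mean in its drift, has error $\exp(-(\log\log N)^{2+o(1)})$. Finally, we construct a uniquely solvable model that is Lipschitz for every $r$-Wasserstein distance with $r>1$, whose value is $0$ and whose particle values tend to $1$. The examples are one-dimensional and uncontrolled, and have no idiosyncratic noise.
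\end{abstract}

{\bf Key words.} Mean-field control; Partial observation; Particle method; Lower bound

{\bf MSC codes.} 65C35, 93E11, 93E20, 60H10

\section{Introduction}

A controller who sees a system through a noisy signal bases its decisions on the filter, the conditional law of the hidden state given the observations. In mean-field control (MFC) under partial observation \cite{BLM17}, the filter also enters the coefficients. Lauri\`ere, Tan and Yang \cite{LTY} replace it by the likelihood-weighted empirical measure of $N$ particles that share one control. They prove that the particle value $V_0^N$ converges to the true value $V_0$ for coefficients that do not depend on the filter, and they leave the mean-field case open \cite[Section 2.3]{LTY}.

One might expect Lipschitz coefficients to give an algebraic rate, as in ordinary propagation of chaos. However, the observations change the weights of the particles, and Wasserstein distances are sensitive to such changes. Moving a mass $\varepsilon$ over a distance $R$ costs $R\varepsilon^{1/r}$ in the $r$-Wasserstein distance $\Wc_r$. For $r=1$, the spread of the filter acts as a random Lipschitz constant, and a spread of order $\log N$ can amplify the sampling error to order one. For $r>1$, the dependence on the weights is only H\"older continuous.

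The aim of this paper is to determine how far these two effects limit the method. Our contributions are the following.
\begin{itemize}
\item {\bf Convergence.} We prove that $V_0^N\to V_0$, with a rate, for bounded $\Wc_1$-Lipschitz dynamics, locally Lipschitz costs of quadratic growth, and initial laws with a moment of order greater than two (Theorem~\ref{thm:upper}). All coefficients may be controlled, and the volatilities may be degenerate.

\item {\bf Matching lower bounds.} We show that the worst-case error $e_N$ over this class is governed by the tails of the initial law (Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}). Under a $p$-th moment bound we find the exact asymptotics of $\log e_N$, which is of order $-(\log\log N)^2$. The threshold for algebraic rates is the tail $e^{-\sqrt{|x|}}$. In these bounds the initial law may depend on $N$. Theorem~\ref{thm:fixed} gives one fixed model, with all moments finite and zero volatilities, that has no algebraic rate.

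\item {\bf Failure of convergence.} The distance $\Wc_1$ cannot be replaced by $\Wc_r$ for any $r>1$. Theorem~\ref{thm:failure} gives a bounded, uniquely solvable model with a two-point initial law, Lipschitz for all these distances, in which $V_0=0$ and $V_0^N=1$ for every odd $N$.
\end{itemize}

\paragraph{Related works.}
Three strands of literature are relevant. The first concerns particle systems with a shared control. Bouchard and Tan \cite{BT} prove convergence for unweighted $\Wc_2$-Lipschitz interactions with uncontrolled common volatility. Their theorem is the basis of \cite{LTY}, and Theorem~\ref{thm:failure} shows that it does not extend to weighted interactions. Bayraktar, Ekren, He and Zhang \cite[Theorem 3.1]{BEHZ} treat weighted particles with a filter-dependent drift. They obtain the sharp order $N^{-1/2}$ on the torus, for smooth data and constant volatilities. As they do, we run the limit equation with the control of the particle system and then fix the private noises.

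The second strand concerns uncontrolled conditional McKean--Vlasov equations. Weighted particle representations are studied in \cite{KX}, and wellposedness is proved by localization in \cite{BLM23}. For bounded $\Wc_1$-Lipschitz coefficients, a deterministic initial state and no common volatility, Du, Li and Ye \cite[Corollary 2.1]{DLY} bound the mean square $\Wc_1$-error of the filter by $C(\log N)^{-\theta}$ for every $\theta<1/2$. Theorem~\ref{thm:upper}(ii) improves this to $CN^{-c}$ under their assumptions. We know of no earlier lower bound excluding algebraic rates for these systems.

The third strand supplies two ideas behind the examples. Hairer, Hutzenthaler and Jentzen \cite{HHJ} use rare, very large Lipschitz constants to slow down Euler schemes for SDEs that are not globally Lipschitz. Here the coefficients are globally Lipschitz, and the large constant is produced by Bayes' rule. The uniqueness proof in Section~\ref{sec:failure} adapts the argument behind Tsirelson's example \cite{Tsi}.

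\paragraph{Organization of the paper.}
Section~\ref{sec:problem} sets up the problem and proves convergence. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:failure} gives the counterexample. Section~\ref{sec:ccl} discusses limitations.

\section{Problem formulation and particle approximation}\label{sec:problem}

We work with the reference probability formulation of \cite[Section 2.3]{LTY}. Write $\|\mu\|_r=(\int|x|^r\,\dd\mu)^{1/r}$, and let $\mathcal P_1$ be the set of probability measures on $\R^d$ with $\|\mu\|_1<\infty$.

\subsection{A mean-field control problem with partial observation}\label{subsec:problem}

Fix $T>0$, a nonempty Borel set $A\subset\R^d$ of actions and an initial law $\mu_0$. The coefficients $b,\sigma,\sigma_0,f$ are Borel functions of $(t,x,\mu,a)\in[0,T]\times\R^d\times\mathcal P_1\times A$, with values in $\R^d$, $\R^{d\times d}$, $\R^{d\times d}$ and $\R$. The observation drift $h(t,x,a)\in\R^d$ and the terminal cost $g(x,\mu)$ are also Borel.

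Let $(\Omega,\Fc,\Q)$ be the canonical product space of independent $d$-dimensional Brownian motions $U,W^0,W^1,\dots$ and random variables $\xi_0,\xi_1,\dots$ of law $\mu_0$. The process $U$ is the observation. For $N\ge0$, let $\F^N=(\Fc^N_t)_{t\le T}$ be the augmented filtration of $U$ and $(\xi_k,W^k)_{1\le k\le N}$, and let $\Ac_N$ be the set of $A$-valued $\F^N$-predictable processes. Thus $\F^0$ is the observation filtration. We write $\E$ for expectation under $\Q$, and $\E_0$ for integration over $(\xi_0,W^0)$ alone.

An \emph{input} is an $\F^N$-progressive process $m$ with values in $\mathcal P_1$. Given $\alpha\in\Ac_N$ and an input $m$, consider for $0\le k\le N$
\begin{equation}\label{eq:sde}
\begin{aligned}
\dd X^k_t&=(b-\sigma_0h)\,\dd t+\sigma\,\dd W^k_t+\sigma_0\,\dd U_t,& X^k_0&=\xi_k,\\
\dd L^k_t&=L^k_t\,h\cdot\dd U_t,& L^k_0&=1,
\end{aligned}
\end{equation}
with coefficients evaluated at $(t,X_t^k,m_t,\alpha_t)$. Put $Z^k=(X^k,\log L^k)$. For a measure $\nu$ in the variable $z=(x,\lambda)\in\R^{d+1}$, let
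$\Bc\nu=\int e^\lambda\delta_x\,\nu(\dd z)\big/\int e^\lambda\,\nu(\dd z)$. Define
\[
\nu_t=\E_0\big[\delta_{Z^0_t}\big],\qquad \nu^N_t=\frac1N\sum_{k=1}^N\delta_{Z^k_t},\qquad \Phi(m)_t=\Bc\nu_t .
\]

The filter is the input $\mu$ that solves $\mu=\Phi(\mu)$. With this input, set
\[
J(\alpha)=\E\Big[\int_0^TL^0_tf(t,X^0_t,\mu_t,\alpha_t)\,\dd t+L^0_Tg(X^0_T,\mu_T)\Big],\qquad V_0=\inf_{\alpha\in\Ac_0}J(\alpha).
\]
For $N\ge1$, the particle system is \eqref{eq:sde} with the input $\mu^N$ that solves
$\mu^N_t=\Bc\nu^N_t=\sum_{k\ge1}L^k_t\delta_{X^k_t}/\sum_{k\ge1}L^k_t$. Its cost and value are
\[
J^N(\alpha)=\frac1N\sum_{k=1}^N\E\Big[\int_0^TL^k_tf(t,X^k_t,\mu^N_t,\alpha_t)\,\dd t+L^k_Tg(X^k_T,\mu^N_T)\Big],\qquad V^N_0=\inf_{\alpha\in\Ac_N}J^N(\alpha).
\]

\begin{assumption}\label{as:coeff}
There are $K,\kappa>0$ such that $|b|,|\sigma|,|\sigma_0|\le K$ and $|h|\le\kappa$. For every $(t,a)$, these four functions are $K$-Lipschitz for the distance $|x-x'|+\Wc_1(\mu,\mu')$. Each of $\varphi=g$ and $\varphi=f(t,\cdot,\cdot,a)$ satisfies $|\varphi(0,\delta_0)|\le K$ and
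\[
|\varphi(x,\mu)-\varphi(x',\mu')|\le K\big(1+|x|+|x'|+\|\mu\|_1+\|\mu'\|_1\big)\big(|x-x'|+\Wc_1(\mu,\mu')\big).
\]
\end{assumption}

\begin{assumption}\label{as:tail}
We have $\int e^{\psi(|x|)}\mu_0(\dd x)\le M$. Here $\psi:[0,\infty)\to[0,\infty)$ is concave, and for some $q>2$ the function $\psi(r)-q\log r$ is nondecreasing for large $r$.
\end{assumption}

The main cases are $\psi(r)=p\log(1+r)$ with $p>2$, which is the moment condition used for convergence in \cite{LTY}, and $\psi(r)=r^\beta$ with $0<\beta\le1$.

Both assumptions are in force for the rest of this section. The constants $C,c>0$ may change from line to line. They depend only on $(d,T,K,\kappa,\psi,M)$ and on any subscript. Since the coefficients are bounded, for all controls, inputs and $r\in\R$,
\begin{equation}\label{eq:moments}
\E\sup_t|X^k_t|^q\le C,\qquad \E\exp\big(c\sup_t|X^k_t-\xi_k|^2\big)\le C,\qquad \E\sup_t(L^k_t)^r\le C_r .
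\end{equation}
In particular, $\Phi(m)$ is an input, and $\|\Phi(m)_t\|_2$ is continuous in $t$.

\subsection{Consistency of the weighted particles}

We first pass from the laws of $Z$ to filters and costs. For $\varphi=g$ or $\varphi=f(t,\cdot,\cdot,\alpha_t)$, set
\[
\Dc(\nu,\nu')=\Wc_1(\Bc\nu,\Bc\nu')^2+\Big|\int e^\lambda\varphi(x,\Bc\nu)\,\dd\nu-\int e^\lambda\varphi(x,\Bc\nu')\,\dd\nu'\Big|.
\]

\begin{lemma}\label{lem:bayes}
Let each of $\nu,\nu'$ be one of the measures $\nu_t,\nu^N_t$, possibly at different times and with different inputs. Then, for every $\Gamma\in\Fc^N_T$,
\[
\E[\Dc(\nu,\nu')\one_\Gamma]\le C\big(\E[\Wc_2(\nu,\nu')^2\one_\Gamma]\big)^c .
\]
\end{lemma}

\begin{proof}
Let $\gamma(\dd z,\dd z')$ be a $\Wc_2$-optimal coupling, chosen measurably in $\omega$ \cite[Corollary 5.22]{Vil}. Put $\mu=\Bc\nu$, $\mu'=\Bc\nu'$ and
\[
\Lambda=1+e^\lambda+e^{\lambda'},\qquad \Xi=1+|x|+|x'|+\|\mu\|_1+\|\mu'\|_1 .
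\]
By \eqref{eq:moments}, under $\Q\otimes\gamma$ the variables $\Lambda$ and $\int e^{-\lambda}\dd\nu$ are bounded in every $L^r$, and $\Xi$ is bounded in $L^r$ for $r<q$. If $\phi$ is $1$-Lipschitz and $\int\phi\,\dd\mu'=0$, then $|e^\lambda\phi(x)-e^{\lambda'}\phi(x')|\le\Lambda\Xi|z-z'|$. Kantorovich duality and Jensen's inequality give
\[
\Wc_1(\mu,\mu')\le\int e^{-\lambda}\,\dd\nu\int\Lambda\Xi|z-z'|\,\dd\gamma .
\]
Hence $\E[\Wc_1(\mu,\mu')\one_\Gamma]\le C(\E[\Wc_2(\nu,\nu')^2\one_\Gamma])^{1/2}$. Moreover,
\[
\Wc_1(\mu,\mu')^2+|e^\lambda\varphi(x,\mu)-e^{\lambda'}\varphi(x',\mu')|\le C\Lambda\Xi^2\min\{1,|z-z'|+\Wc_1(\mu,\mu')\}.
\]
Since $q>2$, the factor $\Lambda\Xi^2$ is bounded in $L^{1+c}$, and H\"older's inequality finishes the proof.
\end{proof}

The control and the input may depend on all the particles, which are therefore not conditionally independent. A law of large numbers still holds.

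\begin{proposition}\label{prop:lln}
For all $N\ge1$, $\alpha\in\Ac_N$, inputs $m$ and $t\le T$, we have $\E\,\Wc_2(\nu^N_t,\nu_t)^2\le CN^{-c}$.
\end{proposition}

\begin{proof}
Put $n=d+1$ and $\delta=N^{-1/(8n+8)}$. Write \eqref{eq:sde} as
\[
\dd Z^k_s=\beta_s(Z^k_s)\,\dd s+\Sigma_s(Z^k_s)\,\dd W^k_s+\Sigma^0_s(Z^k_s)\,\dd U_s .
\]
The fields $\beta,\Sigma,\Sigma^0$ are $\F^N$-progressive, bounded and uniformly Lipschitz.

\emph{Step 1: smoothing.} Let $\gamma,\gamma'$ be random probability measures on $\R^n$ with bounded expected $q$-th moments. Suppose that their Fourier transforms satisfy
\begin{equation}\label{eq:fourier}
\E|\hat\gamma(\theta)-\hat\gamma'(\theta)|\le C\delta^{-2n}N^{-1/2}(1+|\theta|),\qquad\theta\in\R^n.
\end{equation}
Following \cite{HK}, convolve both with $\mathcal N(0,\delta^2I)$, which moves each by at most $\sqrt n\,\delta$ in $\Wc_2$. By Fourier inversion, the resulting densities $\rho,\rho'$ satisfy $\E\|\rho-\rho'\|_\infty\le C\delta^{-3n-1}N^{-1/2}$. Use the inequality $\Wc_2(\rho,\rho')^2\le2\int|z|^2|\rho-\rho'|\,\dd z$ \cite[Theorem 6.15]{Vil} and split the integral at $|z|=1/\delta$. This gives
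\[
\E\,\Wc_2(\gamma,\gamma')^2\le C\big(\delta^2+\delta^{q-2}+\delta^{-4n-3}N^{-1/2}\big)\le CN^{-c}.
\]

\emph{Step 2: freezing the state.} Let $t_j=jt/N_T$ for an integer $N_T\ge1$, and set
\[
\Psi_j(z,W)=z+\int_{t_j}^{t_{j+1}}\big(\beta_s(z)\,\dd s+\Sigma_s(z)\,\dd W_s+\Sigma^0_s(z)\,\dd U_s\big).
\]
Define $\bar Z^k_0=Z^k_0$ and $\bar Z^k_{j+1}=\Psi_j(\bar Z^k_j,W^k)$. Only the state is frozen, so the usual Euler estimates need no time regularity. They give $\E|\bar Z^k_j|^q\le C$ and $\E|\bar Z^k_{N_T}-Z^k_t|^2\le C/N_T$. Also, for $\zeta,\zeta'$ known at time $t_j$,
\begin{equation}\label{eq:onestep}
\|\Psi_j(\zeta,W^k)-\Psi_j(\zeta',W^k)\|_{L^2}\le(1+C/N_T)\|\zeta-\zeta'\|_{L^2}.
\end{equation}
Define $\bar\nu_j,\bar\nu^N_j$ from $\bar Z_j$ as $\nu_t,\nu^N_t$ were defined from $Z_t$, and let $u_j=\|\Wc_2(\bar\nu^N_j,\bar\nu_j)\|_{L^2}$. The initial states are i.i.d., so Step 1 gives $u_0\le CN^{-c}$.

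\emph{Step 3: one time step.} Choose a Borel map $\pi:\R^n\to\R^n$ with at most $C\delta^{-2n}$ values, such that $|\pi(z)-z|\le\delta$ for $|z|\le1/\delta$ and $\pi(z)=0$ otherwise. Then $\|\pi(\bar Z^k_j)-\bar Z^k_j\|_{L^2}\le CN^{-c}$. Set
\[
\gamma=\frac1N\sum_{k=1}^N\delta_{\Psi_j(\pi(\bar Z^k_j),W^k)},\qquad
\gamma'=\frac1N\sum_{k=1}^N\E_0\big[\delta_{\Psi_j(\pi(\bar Z^k_j),W^0)}\big].
\]
By \eqref{eq:onestep}, $\|\Wc_2(\bar\nu^N_{j+1},\gamma)\|_{L^2}\le CN^{-c}$. Using an extra independent uniform variable, choose $\zeta$ at time $t_j$ so that the law of $(\zeta,\bar Z^0_j)$ given $\Fc^N_T$ couples $\pi_\#\bar\nu^N_j$ and $\bar\nu_j$ optimally. Applying $\Psi_j(\cdot,W^0)$ to both components couples $\gamma'$ and $\bar\nu_{j+1}$. Hence
\[
\|\Wc_2(\gamma',\bar\nu_{j+1})\|_{L^2}\le(1+C/N_T)u_j+CN^{-c}.
\]

It remains to compare $\gamma$ and $\gamma'$. For each value $z$ of $\pi$, put
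\[
\chi^z_s=\frac1N\sum_{k\ge1:\,\pi(\bar Z^k_j)=z}\Big[\exp\Big(i\theta\cdot\int_{t_j}^s\Sigma_r(z)\,\dd W^k_r\Big)-\exp\Big(-\frac12\int_{t_j}^s|\Sigma_r(z)^\top\theta|^2\,\dd r\Big)\Big].
\]
Under $\E_0$, the integral $\int\Sigma_r(z)\,\dd W^0_r$ is centered Gaussian. Therefore $|\hat\gamma(\theta)-\hat\gamma'(\theta)|\le\sum_z|\chi^z_{t_{j+1}}|$. By It\^o's formula, $\chi^z$ has drift $-\frac12|\Sigma_s(z)^\top\theta|^2\chi^z_s$. The $W^k$ are orthogonal, so its martingale part has quadratic variation at most $C|\theta|^2/N$. The drift can only decrease $|\chi^z|^2$, and thus $\E|\chi^z_{t_{j+1}}|^2\le C|\theta|^2/N$. This proves \eqref{eq:fourier}.

We obtain $u_{j+1}\le(1+C/N_T)u_j+CN^{-c}$, with constants independent of $N_T$. Consequently $\|\Wc_2(\nu^N_t,\nu_t)\|_{L^2}\le C(N_TN^{-c}+N_T^{-1/2})$. Take $N_T=\lceil N^{c/2}\rceil$.
\end{proof}

\subsection{Stability and convergence}

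In this subsection we drop the superscript $0$ and write $w_t=L_t/\E_0[L_t]$. We first bound the probability that the filter spreads out.

\begin{proposition}\label{prop:tail}
For every control, input and $R\ge1$,
\[
\Q\Big(\sup_t\|\Phi(m)_t\|_2\ge3R\Big)\le\Pi(R):=C\exp\Big(-\frac{(\psi(R)-C)_+^2}{8\kappa^2T}\Big)+Ce^{-cR^2}.
\]
In particular, $\sup_t\|\Phi(m)_t\|_2$ is bounded in every $L^r$.
\end{proposition}

\begin{proof}
We may assume that $R$ is large. By the stochastic Fubini theorem, $\E_0[L_te^{\psi(|\xi_0|)}]$ and $\E_0[L_t]$ are constant multiples of stochastic exponentials driven by $U$. Their integrands are averages of $h$, and so are bounded by $\kappa$. Taking the ratio,
\[
\log\E_0\big[w_te^{\psi(|\xi_0|)}\big]\le\log M+\kappa^2T/2+\mathcal M_t,
\]
where $\mathcal M$ is a continuous martingale with $\mathcal M_0=0$ and $[\mathcal M]_T\le4\kappa^2T$. By the exponential martingale inequality, the left side stays below $\psi(R)$ outside an event whose probability is at most the first term of $\Pi(R)$. Since $r^2e^{-\psi(r)}$ is nonincreasing on $[R,\infty)$, we have $|\xi_0|^2\le R^2+R^2e^{\psi(|\xi_0|)-\psi(R)}$. Thus $\sup_t\E_0[w_t|\xi_0|^2]\le2R^2$ outside that event.

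Let $D=\sup_t|X_t-\xi_0|$. Jensen's inequality gives
\[
\sup_t\exp\big(c\,\E_0[w_tD^2]\big)\le\E_0\big[e^{cD^2}\sup_tL_t\big]\,\E_0\big[\sup_tL_t^{-1}\big].
\]
For small $c$, the right side has bounded expectation by \eqref{eq:moments}. Hence $\sup_t\E_0[w_tD^2]\le R^2$ outside an event of probability $Ce^{-cR^2}$. The first claim follows from $\sqrt2+1<3$. The second follows from $\psi(R)\ge q\log R-C$.
\end{proof}

Equip the inputs, identified $\dd t\otimes\Q$-a.e., with the complete metric
\[
\mathsf d(m,m')=\E\int_0^T1\wedge\Wc_1(m_t,m'_t)\,\dd t.
\]
The next estimate says that a spread of order $R$ amplifies errors by at most $e^{CR}$. The linear exponent is what produces the threshold $\beta=1/2$.

\begin{proposition}\label{prop:stab}
Fix a control, $R\ge1$ and two inputs $m,m'$. Use primes for the objects built from $m'$, and set
\[
\mu=\Phi(m),\quad\mu'=\Phi(m'),\quad\varepsilon=\mathsf d(m,\mu)+\mathsf d(m',\mu'),\quad\tau=\inf\{t:\|\mu_t\|_2\vee\|\mu'_t\|_2\ge3R\},
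\]
with $\inf\emptyset=\infty$. Then $\E[|Z_t-Z'_t|^2\one_{t<\tau}]\le Ce^{CR}\varepsilon^{1/4}$ for all $t\le T$. If $h$ is also allowed to depend on the measure, with the bounds of Assumption~\ref{as:coeff}, the same holds with $e^{CR^2}$ in place of $e^{CR}$.
\end{proposition}

\begin{proof}
Let $h_t,h'_t$ be the two observation drifts. Under $\bP=L_T\cdot\Q$, the process $B=U-\int_0^\cdot h_s\,\dd s$ is a Brownian motion, and
\begin{equation}\label{eq:loglik}
\log(L_t/L'_t)=\int_0^t(h_s-h'_s)\cdot\dd B_s+\frac12\int_0^t|h_s-h'_s|^2\,\dd s .
\end{equation}
Put
\[
u(t)=\E^{\bP}|X_{t\wedge\tau}-X'_{t\wedge\tau}|^2,\qquad \ell(t)=\frac12\E^{\bP}\int_0^{t\wedge\tau}|h_s-h'_s|^2\,\dd s .
\]
The squared Hellinger distance $\mathsf H_t=\E_0[(\sqrt{w_t}-\sqrt{w'_t})^2]$ is at most $2$, and at most the relative entropy $\E_0[w_t\log(w_t/w'_t)]$. Evaluating all processes at $t\wedge\tau$, we get
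\begin{equation}\label{eq:hell}
\E^{\bP}[\mathsf H]\le\E\Big[L\log\frac L{L'}\Big]-\E\Big[\E_0[L]\log\frac{\E_0[L]}{\E_0[L']}\Big]\le\ell(t).
\end{equation}
Indeed, the first expectation equals $\ell(t)$ by \eqref{eq:loglik}, and the second is a relative entropy.

By duality, $\Wc_1(\mu_t,\mu'_t)\le\E_0[w_t|X_t-X'_t|]+\E_0[|w_t-w'_t||X'_t|]$. For $t<\tau$, the Cauchy--Schwarz inequality gives
\[
\E_0\big[|w_t-w'_t||X'_t|\big]^2\le2\mathsf H_t\,\E_0\big[(w_t+w'_t)|X'_t|^2\big]\le54R^2\mathsf H_t+8\,\E_0\big[w_t|X_t-X'_t|^2\big].
\]
Together with \eqref{eq:hell}, this yields $\E^{\bP}[\Wc_1(\mu_t,\mu'_t)^2\one_{t<\tau}]\le C(u(t)+R^2\ell(t))$.

Under $\bP$, the coefficients of $X-X'$ are bounded by $C(|X-X'|+1\wedge\Wc_1(m,m'))$. Replacing $m,m'$ by $\mu,\mu'$ costs at most $C\sqrt\varepsilon$ in integrated mean square, because $\E L_T^2\le C$. Therefore
\[
u(t)\le C\sqrt\varepsilon+C\int_0^t(u+R^2\ell)\,\dd s,\qquad \ell(t)\le C\int_0^tu\,\dd s .
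\]
Gronwall's lemma, applied to $u+R\ell$, gives $u+R\ell\le Ce^{CR}\sqrt\varepsilon$. If $h$ depends on the measure, then $\ell$ satisfies the same inequality as $u$, and $u+\ell\le Ce^{CR^2}\sqrt\varepsilon$.

Finally, \eqref{eq:loglik} and the bound on $h$ give $\E^{\bP}[|Z_t-Z'_t|^2\one_{t<\tau}]\le C(u+\ell)(t)$. We return to $\Q$ by the Cauchy--Schwarz inequality, using $\E[L_T^{-1}|Z_t-Z'_t|^2]\le C$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:coeff} and~\ref{as:tail} hold. For every $\alpha\in\Ac_N$, the equations for $\mu$ and $\mu^N$ have unique solutions. Moreover:
\begin{enumerate}
\item[(i)] For all $\eta\in(0,1)$ and $N\ge1$,
\[
|V^N_0-V_0|+\sup_{\alpha\in\Ac_N,\,t\le T}\E\,\Wc_1(\mu^N_t,\mu_t)^2\le C_\eta\Big[N^{-c}+\exp\Big(-(1-\eta)\frac{\psi(c\log N)^2}{8\kappa^2T}\Big)\Big].
\]
\item[(ii)] If $\psi(r)=r$, the left side is at most $CN^{-c}$ even when $h$ depends on the measure, with the bounds of Assumption~\ref{as:coeff}.
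\end{enumerate}
\end{theorem}

\begin{proof}
In the setting of Proposition~\ref{prop:stab},
\[
\Dc(\nu_t,\nu'_t)\le C\big(1+\E_0[L_t+L'_t]\big)\big(1+\|\mu_t\|_2^2+\|\mu'_t\|_2^2\big).
\]
This is bounded in every $L^r$ by Proposition~\ref{prop:tail}. Apply Lemma~\ref{lem:bayes} and Proposition~\ref{prop:stab} on $\{t<\tau\}$, and H\"older's inequality on the complement. We obtain
\begin{equation}\label{eq:master}
\sup_t\E\,\Dc(\nu_t,\nu'_t)\le Ce^{CR}\varepsilon^c+C_\eta\Pi(R)^{1-\eta/2}.
\end{equation}

\emph{Wellposedness.} The particle system has bounded, locally Lipschitz coefficients in $(Z^1,\dots,Z^N)$, so it has a unique strong solution. Uniqueness of $\mu$ follows from \eqref{eq:master} with $\varepsilon=0$ and $R\to\infty$. For existence, define inputs recursively in time by $m^j_t=\Phi(m^j)_{\lfloor jt\rfloor/j}$. Since $\E|Z_t-Z_s|^2\le C|t-s|$, Lemma~\ref{lem:bayes} gives $\mathsf d(m^j,\Phi(m^j))\to0$. By \eqref{eq:master}, $(m^j)$ is then a Cauchy sequence. Let $m$ be its limit. Standard SDE stability and Lemma~\ref{lem:bayes} show that $\Phi$ is continuous for $\mathsf d$. Hence $m=\Phi(m)$ a.e., and $\mu=\Phi(m)$ is a solution.

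\emph{Comparison of the costs.} Fix $\alpha\in\Ac_N$, and take $m=\mu$ and $m'=\mu^N$. Let $\nu^N$ be the empirical measure built from $m'$, so that $\Bc\nu^N=m'$. Proposition~\ref{prop:lln} and Lemma~\ref{lem:bayes} give $\E\,\Dc(\nu^N_t,\nu'_t)\le CN^{-c}$. In particular, $\varepsilon\le CN^{-c}$. We may assume that $N$ is large. Take $R=c'\log N$ in \eqref{eq:master}, with $c'$ so small that the first term is a negative power of $N$. This bounds $|J^N(\alpha)-J(\alpha)|$ and $\E\,\Wc_1(\mu^N_t,\mu_t)^2$ by the right side of (i).

For (ii), the only change is that \eqref{eq:master} contains $e^{CR^2}$. Since now $\Pi(R)\le Ce^{-cR^2}$, it suffices to take $R^2=c'\log N$.

\emph{Comparison of the values.} Let $\alpha\in\Ac_N$. For almost every value of $(\xi_k,W^k)_{1\le k\le N}$, the section of $\alpha$ belongs to $\Ac_0$, and the section of $\mu$ is its filter. By Fubini's theorem, $J(\alpha)\ge V_0$. As $\Ac_0\subset\Ac_N$, we get $V_0=\inf_{\Ac_N}J$. Hence $|V^N_0-V_0|\le\sup_{\Ac_N}|J^N-J|$.
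\end{proof}

\section{Lower bounds}\label{sec:lower}

In all the examples, $d=1$, $\sigma=0$ and $A$ is a single point. They extend to higher dimensions by adding zero coordinates. The law $\mu_0$ is symmetric and carried by $4\mathbb Z\setminus\{0\}$, and $\bar\mu$ denotes the mean of $\mu$. We fix $s,y\in C_b^\infty(\R)$ such that
\[
s(x)=\operatorname{sgn}x\ \text{ for }|x|\ge1,\qquad y(x)=x\ \text{ for }|x|\le1,\qquad y(x+4)=y(x).
\]
Constants may now depend on the chosen coefficients, but not on $N$.

\subsection{Spreading the filter}\label{subsec:spread}

Fix $T_1\in(0,T)$. Both examples of this section use
\[
h(t,x)=\zeta_1(t)H(x)+\zeta_2(t)s(x)y(x).
\]
Here $H\in C_b^\infty(\R)$ is even and nondecreasing in $|x|$, with $|H|\le\kappa$. The smooth function $\zeta_1$ takes values in $[0,1]$, vanishes on $[T_1,T]$, and has $\vartheta:=\int\zeta_1^2\,\dd t>0$. The function $\zeta_2$ vanishes on $[0,T_1]$. The dynamics will be such that, for every input,
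\begin{equation}\label{eq:shift}
X^k_t=\xi_k+Y_t,\qquad |Y_t|\le1,\qquad Y_t=0\ \text{ for }t\le T_1,
\end{equation}
where $Y$ does not depend on $k$.

Let $G=\int\zeta_1\,\dd U$ and $\lambda_t=\int_0^t\zeta_2Y\,\dd U$. For $t\ge T_1$,
\[
L^k_{T_1}=e^{GH(\xi_k)-\vartheta H(\xi_k)^2/2},\qquad L^k_t=L^k_{T_1}\,e^{s(\xi_k)\lambda_t-[\lambda]_t/2}.
\]
Suppose that both signs occur among $\xi_1,\dots,\xi_N$. Summing over these particles, define
\[
S_\pm=\sum_{\pm\xi_k>0}L^k_{T_1},\qquad D_\pm=\sum_{\pm\xi_k>0}L^k_{T_1}|\xi_k|,\qquad R_\pm=\frac{D_\pm}{S_\pm},\qquad R=R_+\wedge R_-\ge4 .
\]
With $v_t=\lambda_t+\frac12\log(D_+/D_-)$, we have for $t\ge T_1$
\[
\bar\mu^N_t-Y_t=F(v_t),\qquad F(v)=\frac{e^v-e^{-v}}{e^v/R_++e^{-v}/R_-}.
\]
This function satisfies
\[
|F(v)|\ge R|\tanh v|,\qquad F'(v)=\frac{2(1/R_++1/R_-)}{(e^v/R_++e^{-v}/R_-)^2}\ge\frac R2(1-\tanh^2v).
\]
Set $\phi=\tanh\circ F$. If $|\phi|\le3/4$, then $|F|\le1$ and $|\tanh v|\le1/4$. Hence
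\begin{equation}\label{eq:gain}
\phi\text{ is increasing},\qquad\phi(0)=0,\qquad\phi'\ge R/6\ \text{ on }\{|\phi|\le3/4\}.
\end{equation}

The next lemma gives an event on which the gain $R$ is large and the sampling error $v_{T_1}$ is not too small. Write $\bar L=N^{-1}\sum_{k=1}^NL^k$.

\begin{lemma}\label{lem:select}
Let $r,\Delta>0$ and $\pi=\mu_0(|x|\ge r)$, with $N\pi\ge256$. Suppose that $H(x)\le H(r)-\Delta$ at every atom $x$ of $\mu_0$ with $|x|<r$. Put $u=\Delta^{-1}(\log(4/\pi)+\vartheta\kappa^2/2)$. Then there is an event $\Gamma\in\Fc^N_{T_1}$ on which both signs occur, $R\ge r/2$ and $|v_{T_1}|\ge1/(2\sqrt N)$, and such that
\[
\E[\bar L_{T_1}\one_\Gamma]\ge c\exp\big(-u^2/(2\vartheta)-Cu\big).
\]
The constants depend only on $\vartheta$ and $\kappa$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the intersection of the following events:
\begin{enumerate}
\item[(a)] $u\le G\le u+1$;
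\item[(b)] $|D_+-D_-|\ge(D_++D_-)/(2\sqrt N)$;
\item[(c)] for each sign, at least $N\pi/4$ particles of that sign have $|\xi_k|\ge r$.
\end{enumerate}
Given $G$ and all $|\xi_k|$, the difference $D_+-D_-$ is a Rademacher sum with coefficients $c_k=L^k_{T_1}|\xi_k|$. By the Paley--Zygmund inequality, with probability at least $3/16$ its absolute value is at least $\frac12(\sum c_k^2)^{1/2}$. This implies (b). By Chebyshev's inequality, (c) fails with probability at most $16/(N\pi)\le1/16$. Thus $\Q(\Gamma)\ge\frac18\Q(u\le G\le u+1)$. The last claim follows, since $G\sim\mathcal N(0,\vartheta)$ and $\bar L_{T_1}\ge ce^{-\kappa u}$ on $\Gamma$.

By (b), $|v_{T_1}|\ge|\tanh v_{T_1}|\ge1/(2\sqrt N)$. By (a), each particle with $|\xi_k|\ge r$ weighs at least $4/\pi$ times as much as any particle with $|\xi_k|<r$. By (c), the particles with $|\xi_k|\ge r$ then carry at least half of $S_+$ and half of $S_-$. Hence $R\ge r/2$.
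\end{proof}

\subsection{The worst-case error}

Fix $(d,T,K,\kappa,\psi,M)$ with $M\ge1+e^{\psi(4)}$. Let $e_N$ be the supremum of $|V^N_0-V_0|$ over all models that satisfy Assumptions~\ref{as:coeff} and~\ref{as:tail} with these parameters.

\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ such that, for all large $N$,
\[
e_N\ge c_\eta\Big[N^{-1}+\exp\Big(-(1+\eta)\frac{\psi(C_\eta\log N)^2}{8\kappa^2T}\Big)\Big].
\]
The coefficients and costs that give this bound are $C_b^\infty$ functions of $(t,x,\bar\mu)$ and do not depend on $N$. The initial law depends on $N$ and has at most four atoms.
\end{theorem}

\begin{proof}
\emph{Step 1: the model.} Choose $T_1$ and $\zeta_1$ so that $\vartheta\ge T/(1+\eta/2)$. Choose $H$ with $|H'|\le K$, equal to $-\kappa$ on $[-4,4]$ and to $\kappa$ for large $|x|$. Set
\begin{gather*}
\sigma_0=-\zeta_2(t)\big(1-y(x)^2\big)\tanh\big(\bar\mu-y(x)\big),\qquad b=\sigma_0h,\\
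f=0,\qquad g=c_0\big[y(x)^2+\tanh^2(\bar\mu-y(x))\big].
\end{gather*}
Assumption~\ref{as:coeff} holds if $c_0>0$ and the smooth function $\zeta_2\not\equiv0$ are small enough. The state equation is $\dd X=\sigma_0\,\dd U$. Its coefficient is $4$-periodic and Lipschitz in $x$, and it vanishes at $\pm1$. So \eqref{eq:shift} holds with $|Y|<1$.

An input with mean zero gives $Y=0$ and a symmetric $\Phi(m)$. By uniqueness, this describes the limit model, and $V_0=0$.

\emph{Step 2: growth of an energy.} After time $T_1$, the particle system reduces to
\[
\dd Y=-\zeta_2(1-Y^2)\phi(v)\,\dd U,\qquad \dd v=\zeta_2Y\,\dd U .
\]
Let $\Hc=\Ec(Y)+P(v)$, where $\Ec(Y)=-\frac12\log(1-Y^2)$ and $P(v)=\int_0^v\phi$. The martingale terms in It\^o's formula cancel, leaving
\begin{equation}\label{eq:energy}
\dd\Hc=\tfrac12\zeta_2^2\big[(1+Y^2)\phi(v)^2+\phi'(v)Y^2\big]\,\dd t .
\end{equation}
We have $Y^2=1-e^{-2\Ec(Y)}\ge\Ec(Y)\wedge\frac12$. If $|\phi(v)|\le3/4$, then \eqref{eq:gain} gives $\phi(v)^2=2\int_0^v\phi\phi'\ge RP(v)/3$. Otherwise $\phi(v)^2>9/16$. In both cases,
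\begin{equation}\label{eq:growth}
\frac{\dd\Hc}{\dd t}\ge\frac{\zeta_2^2}{12}\min\{R\Hc,1\},\qquad Y^2+\phi(v)^2\ge\Hc\wedge\tfrac12 .
\end{equation}

On the event $\Gamma$ of Lemma~\ref{lem:select}, \eqref{eq:gain} gives $\Hc_{T_1}\ge1/(12N)$. Put $\theta=\frac1{12}\int\zeta_2^2\,\dd t$, and measure time by $\zeta_2^2\,\dd t/12$. By \eqref{eq:growth}, $\Hc$ reaches $1/R$ within a time $R^{-1}\log(12N)$ and then grows at speed at least one. Therefore, on $\Gamma$,
\begin{equation}\label{eq:orderone}
R\ge2\theta^{-1}\log(12N)\quad\Longrightarrow\quad\Hc_T\ge\theta/2 .
\end{equation}

\emph{Step 3: the initial law.} Let $r$ be the least multiple of $4$ above $4\theta^{-1}\log(12N)$. Put $\pi=e^{-\psi(r)}$ and
\[
\mu_0=\frac{1-\pi}2(\delta_{-4}+\delta_4)+\frac\pi2(\delta_{-r}+\delta_r).
\]
Assumption~\ref{as:tail} holds. Suppose that $N\pi\ge256$. For large $N$, Lemma~\ref{lem:select} applies with $\Delta=2\kappa$ and $u=\psi(r)/(2\kappa)+C$. By \eqref{eq:growth} and \eqref{eq:orderone}, every particle has terminal cost at least $c$ on $\Gamma$. Since $\bar L$ is a martingale,
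\[
V^N_0\ge c\,\E[\bar L_{T_1}\one_\Gamma]\ge c\exp\Big(-\frac{\psi(r)^2}{8\kappa^2\vartheta}-C\psi(r)\Big)\ge c_\eta\exp\Big(-(1+\eta)\frac{\psi(r)^2}{8\kappa^2T}\Big).
\]
As $r\le C_\eta\log N$ and $\psi$ is nondecreasing, this gives the second term.

For the first term, take $\mu_0=\frac12(\delta_{-4}+\delta_4)$ and apply the lemma with $r=4$ and $\pi=\Delta=1$. On $\Gamma$ we have $\Hc_T\ge\Hc_{T_1}\ge1/(12N)$, so $V^N_0\ge c/N$. This also covers the omitted case $Ne^{-\psi(r)}<256$, in which the second term is $o(1/N)$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the following.

\begin{corollary}\label{cor:sharp}
As $N\to\infty$:
\begin{enumerate}
\item[(i)] If $\psi(r)=p\log(1+r)$ with $p>2$, then $\displaystyle\frac{\log e_N}{(\log\log N)^2}\to-\frac{p^2}{8\kappa^2T}$.
\item[(ii)] If $\psi(r)=r^\beta$ with $0<\beta\le1$, then $-\log e_N\asymp(\log N)^{\min\{2\beta,1\}}$.
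\item[(iii)] In general, $e_N=O(N^{-c})$ for some $c>0$ if and only if $\liminf_{r\to\infty}\psi(r)/\sqrt r>0$.
\end{enumerate}
\end{corollary}

\subsection{A fixed model without an algebraic rate}

Slow convergence needs neither an $N$-dependent initial law nor a common volatility.

\begin{theorem}\label{thm:fixed}
For every $T>0$ there is an uncontrolled one-dimensional model with $\sigma=\sigma_0=0$, whose initial law has finite moments of all orders, such that
\[
V_0=0,\qquad V^N_0=\exp\big(-(\log\log N)^{2+o(1)}\big).
\]
Its coefficients and costs are bounded functions of $(t,x,\bar\mu)$, Lipschitz in $t$, with bounded derivatives of all orders in $(x,\bar\mu)$.
\end{theorem}

\begin{proof}
\emph{Step 1: the model.} Let $r_i=4^{2^i}$ for $i\ge0$. Give each of $\pm r_i$ a $\mu_0$-mass proportional to $r_i^{-i}$, so that all moments are finite. Take $H$ with values in $[0,1]$ and $H(r_i)=i/(i+1)$.

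Let $I_1,I'_1,I_2,I'_2,\dots$ be consecutive intervals in $[T_1,T]$, with $|I_j|=|I'_j|=c_0j^{-2}$ and $c_0$ small. On each $I_j$, let $\zeta_3$ be the distance to the nearer endpoint, and set $\zeta_3=0$ elsewhere. Define $\zeta_2$ in the same way from the intervals $I'_j$. Put
\[
b=\zeta_3(t)\tanh\big(\bar\mu-y(x)\big),\qquad f=y(x)^2,\qquad g=0 .
\]
For small $c_0$ we have $\int\zeta_3\,\dd t\le1$, which gives \eqref{eq:shift}. As before, $V_0=0$ by symmetry and uniqueness. Theorem~\ref{thm:upper} gives the upper bound on $V^N_0$.

\emph{Step 2: amplification.} Let $a_j=\int_{I_j}\zeta_3\,\dd t\asymp j^{-4}$. Let $G_j=\int_{I'_j}\zeta_2\,\dd U$, a Gaussian variable with standard deviation of order $j^{-3}$. In the particle system, $v$ has a constant value $v_j$ on $I_j$, and $Y$ has a constant value $Y_j$ on $I'_j$. Starting from $Y_0=0$ and $v_1=v_{T_1}$,
\[
Y_j=Y_{j-1}+a_j\phi(v_j),\qquad v_{j+1}=v_j+Y_jG_j .
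\]
Suppose that $0<|Y_j|\le a_{j+1}/8$. If $|Y_{j+1}|\le3|Y_j|$, then $|\phi(v_{j+1})|\le4|Y_j|/a_{j+1}\le1/2$. By \eqref{eq:gain}, this forces $|v_{j+1}|\le24|Y_j|/(Ra_{j+1})$. It therefore confines $G_j$ to an interval of length $48/(Ra_{j+1})$, known at the start of $I'_j$. This has conditional probability at most $Cj^7/R$.

Let $n=\lceil\log N\rceil$, and suppose that $R\ge(\log N)^9$ and $|v_{T_1}|\ge1/(2\sqrt N)$. Then $|Y_1|\ge cN^{-1/2}$. For large $N$ we have $3^n|Y_1|>1$ and $\sum_{j\le n}Cj^7/R\le1/2$. Since $|Y|\le1$, with probability at least $1/2$ given $\Fc^N_{T_1}$ some $j\le n$ has $|Y_j|>a_{j+1}/8$. On that event, $\int_0^TY_t^2\,\dd t\ge cn^{-10}$.

The process $\bar L$ is a stochastic exponential with bounded integrand, so $\E[\bar L_{T_1}/\bar L_T\mid\Fc^N_{T_1}]\le C$. Under the above conditions on $R$ and $v_{T_1}$, the Cauchy--Schwarz inequality gives
\[
\E\Big[\bar L_T\int_0^TY_t^2\,\dd t\,\Big|\,\Fc^N_{T_1}\Big]\ge cn^{-10}\bar L_{T_1}.
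\]

\emph{Step 3: conclusion.} Let $i$ be the least index with $r_i\ge2(\log N)^9$. Then $\log r_i\le C\log\log N$ and $i\le C\log\log\log N$. For large $N$, Lemma~\ref{lem:select} applies with $r=r_i$, $\pi\ge cr_i^{-i}$ and $\Delta=1/(i(i+1))$. Here $u\le Ci^3\log r_i$, and so
\[
V^N_0=\E\Big[\bar L_T\int_0^TY_t^2\,\dd t\Big]\ge\exp\big(-C(\log\log N)^2(\log\log\log N)^6\big).\qedhere
\]
\end{proof}

\section{Failure of convergence for higher Wasserstein distances}\label{sec:failure}

The definitions of Section~\ref{subsec:problem} make sense for bounded coefficients that are Lipschitz in $x$. We now weaken only their regularity in the measure.

\begin{theorem}\label{thm:failure}
For every $T>0$ there is an uncontrolled one-dimensional model with $\sigma=0$ and $\mu_0=\frac12(\delta_{-4}+\delta_4)$ that has the following properties.
\begin{enumerate}
\item[(i)] Its coefficients and costs are bounded and continuous. For every $r>1$ they are Lipschitz for $|x-x'|+\Wc_r(\mu,\mu')$, uniformly in time.
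\item[(ii)] The equation $\mu=\Phi(\mu)$ has a unique solution, and each particle system has a unique strong solution.
\item[(iii)] We have $V_0=0$, while $V^N_0=1$ for odd $N$ and $V^N_0=1-2^{-N}\binom N{N/2}$ for even $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the model.} For $t>0$, put
\[
\gamma(t)=32t^{-2},\qquad a(t)=\tfrac14e^{-1/t},\qquad\phi_t(v)=\gamma(t)a(t)\tanh\big(v/a(t)\big).
\]
Let $F_\mu^{-1}$ be the quantile function of $\mu$. Define $\Theta_0=0$ and, for $t>0$,
\[
\Theta_t(\mu)=\int_0^1s\big(F_\mu^{-1}(u)\big)k_t(u)\,\dd u,\qquad k_t(u)=\frac12\frac{\dd}{\dd u}\phi_t\big(\operatorname{artanh}(2u-1)\big).
\]
With $v=\operatorname{artanh}(2u-1)$, we have $k_t=\gamma\cosh^2v/\cosh^2(v/a)$. Thus $0\le k_t\le\gamma$ and $\int k_t=\gamma a$. On the line, $\Wc_r$ is the $L^r$ distance between quantile functions. H\"older's inequality therefore gives
\[
|\Theta_t(\mu)|\le C\gamma a,\qquad|\Theta_t(\mu)-\Theta_t(\mu')|\le C\gamma a^{1-1/r}\,\Wc_r(\mu,\mu').
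\]
For each $r>1$, both prefactors are bounded on $(0,T]$ and tend to zero with $t$. Set
\begin{gather*}
h=s(x)y(x),\qquad\sigma_0=-\big(1-y(x)^2\big)\Theta_t(\mu),\qquad b=\sigma_0h,\\
f=0,\qquad g=\min\Big\{1,\;C_T\Big[y(x)^2+\Big(\int s\,\dd\mu\Big)^2\Big]\Big\},
\end{gather*}
with $C_T\ge1$ chosen below. This proves (i).

For every input, $X^k=\xi_k+Y$, where $Y$ is $\F^N$-adapted and $|Y|<1$. Let $N_\pm$ be the numbers of particles of each sign. Both $\Phi(m)_t$ and $\Bc\nu^N_t$ have the form
\[
\tfrac12(1+\tanh v_t)\,\delta_{4+Y_t}+\tfrac12(1-\tanh v_t)\,\delta_{-4+Y_t},\qquad v_t=v_0+\int_0^tY\,\dd U,
\]
with $v_0=0$ and $v_0=\frac12\log(N_+/N_-)$ respectively. At this measure, $\Theta_t=\phi_t(v_t)$ and $\int s\,\dd\mu=\tanh v_t$. If $N_+N_-=0$, then $Y$ solves a Lipschitz equation and the terminal cost is $1$. In all other cases, the fixed point equations are equivalent to
\begin{equation}\label{eq:reduced}
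\dd Y=-(1-Y^2)\phi_t(v)\,\dd U,\qquad\dd v=Y\,\dd U,\qquad Y_0=0 .
\end{equation}
On $[-1,1]\times\R$, this system is Lipschitz for $t\in[\epsilon,T]$, for every $\epsilon>0$.

\emph{Step 2: if $v_0=0$, the only adapted solution is zero.} Let $\mathbf z=(Y,v)$ be a solution adapted to the Brownian filtration. For the particle system, we first condition on the initial states.

The reflections $(Y,v)\mapsto(-Y,v)$ and $(Y,v)\mapsto(Y,-v)$ turn solutions driven by $U$ into solutions driven by $-U$. They therefore commute with the transition operators of \eqref{eq:reduced} between positive times. Fix $t>0$, and let $\chi$ be bounded, Borel and odd in $Y$. With $\tau_\epsilon=\inf\{t'\ge\epsilon:Y_{t'}=0\}$, the strong Markov property gives
\[
\E\big[\chi(\mathbf z_t)\one_{\tau_\epsilon\le t}\big]=0 .
\]
The process $Y$ is a continuous martingale started at zero, so it is a time-changed Brownian motion. It has a zero in $(0,t]$ almost surely: either $[Y]_t=0$, or the Brownian motion vanishes somewhere in $(0,[Y]_t)$. Letting $\epsilon\downarrow0$ gives $\E\chi(\mathbf z_t)=0$. The same argument applies to $v$. The law of $\mathbf z_t$ is thus invariant under both reflections, and hence under $\mathbf z\mapsto-\mathbf z$.

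For $0<\epsilon<t$, let $\mathcal I_\epsilon$ be generated by the increments of all the Brownian motions after time $\epsilon$. By strong uniqueness on $[\epsilon,t]$, the variable $\mathbf z_t$ is a function of $\mathbf z_\epsilon$ and these increments. This function is odd in $\mathbf z_\epsilon$, because $-\mathbf z$ solves \eqref{eq:reduced} with the same $U$. As $\mathbf z_\epsilon$ is symmetric and independent of $\mathcal I_\epsilon$, we get $\E[\mathbf z_t\mid\mathcal I_\epsilon]=0$. When $\epsilon\downarrow0$, these $\sigma$-fields increase to the whole Brownian $\sigma$-field. Martingale convergence gives $\mathbf z_t=0$.

The limit equation therefore has a unique solution, and $V_0=0$. The particle system also has a unique solution, with zero cost, on $\{N_+=N_-\}$.

\emph{Step 3: if $v_0\ne0$, the solution leaves a fixed neighborhood of zero.} The coefficients of \eqref{eq:reduced} are bounded, and they are locally Lipschitz in the state away from $\{t=0,v=0\}$. So there is a unique strong solution. Put
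\[
\rho(t)=\gamma a^2,\qquad P_t(v)=\gamma a^2\log\cosh(v/a),\qquad\Hc_t=\Ec(Y_t)+P_t(v_t).
\]
Note that $\rho\le2e^{-2}<1/2$. As in \eqref{eq:energy}, for $t>0$,
\[
\dot\Hc=\partial_tP_t(v)+\tfrac12\big[(1+Y^2)\phi_t(v)^2+\phi_t'(v)Y^2\big].
\]
The function $a\mapsto a^2\log\cosh(v/a)$ is nondecreasing, since $2\log\cosh x\ge x\tanh x$. As $\dot a>0>\dot\gamma$, it follows that $\partial_tP_t\ge(\dot\gamma/\gamma)P_t\ge(\dot\gamma/\gamma)\Hc$.

Consider a time at which $\Hc=\rho$. Then $\cosh(v/a)\le e$, so $\phi'_t\ge\gamma e^{-2}$ between $0$ and $v$, and $\phi_t(v)^2\ge2\gamma e^{-2}P_t(v)$. Also $\Ec(Y)\le1/2$, so $Y^2\ge\Ec(Y)$. Since $\gamma/(2e^2)>2t^{-2}=2\dot a/a$, we obtain
\[
\dot\Hc\ge\Big(\frac{\dot\gamma}\gamma+\frac\gamma{2e^2}\Big)\rho>\Big(\frac{\dot\gamma}\gamma+\frac{2\dot a}a\Big)\rho=\dot\rho .
\]
Thus $\Hc$ cannot reach $\rho$ from above. As $t\downarrow0$, we have $\Hc_t/\rho(t)\ge\log\cosh(v_t/a(t))\to\infty$. Hence $\Hc_T>\rho(T)$ almost surely, however small $v_0\ne0$ is.

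It follows that $Y_T^2+\tanh^2v_T$ is bounded below by a positive constant depending only on $T$. Choose $C_T$ so that the terminal cost then equals $1$. Since $\E[\bar L_T\mid\Fc^N_0]=1$, we get $V^N_0=\Q(N_+\ne N_-)$. This proves (ii) and (iii).
\end{proof}

\section{Conclusion}\label{sec:ccl}

Under Assumptions~\ref{as:coeff} and~\ref{as:tail}, the weighted particle method converges for partially observed MFC. Its worst-case rate is set by the tails of the initial law, and no polynomial moment bound makes it algebraic. Lipschitz continuity for $\Wc_r$ with $r>1$ does not ensure convergence, even when the limit equation is uniquely solvable.

Several questions remain. Where the rate is algebraic, we have not identified the exponent. The constant in Corollary~\ref{cor:sharp}(i) and the threshold $\beta=1/2$ are attained with a filter-dependent common volatility, and they may differ when only the drift interacts. All our examples have $\sigma=0$, and we have not proved lower bounds under uniform ellipticity. Finally, we have treated the continuous-time particle system without resampling, and not its time discretization.

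\begin{thebibliography}{99}

\bibitem{BEHZ} E.~Bayraktar, I.~Ekren, X.~He, and X.~Zhang, \emph{Quantitative particle approximation for controlled nonlinear filtering}, arXiv:2608.00686, 2026.

\bibitem{BT} B.~Bouchard and X.~Tan, \emph{Limit theory for mean-field control problems with common noise adapted controls}, arXiv:2509.14734, 2025.

\bibitem{BLM17} R.~Buckdahn, J.~Li, and J.~Ma, \emph{A mean-field stochastic control problem with partial observations}, Ann. Appl. Probab., 27 (2017).

\bibitem{BLM23} R.~Buckdahn, J.~Li, and J.~Ma, \emph{A general conditional McKean--Vlasov stochastic differential equation}, Ann. Appl. Probab., 33 (2023).

\bibitem{DLY} K.~Du, Y.~Li, and Y.~Ye, \emph{Particle approximation for a conditional McKean--Vlasov stochastic differential equation}, arXiv:2403.17555, 2024.

\bibitem{HHJ} M.~Hairer, M.~Hutzenthaler, and A.~Jentzen, \emph{Loss of regularity for Kolmogorov equations}, Ann. Probab., 43 (2015).

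\bibitem{HK} J.~Horowitz and R.~L. Karandikar, \emph{Mean rates of convergence of empirical measures in the Wasserstein metric}, J. Comput. Appl. Math., 55 (1994).

\bibitem{KX} T.~G. Kurtz and J.~Xiong, \emph{Particle representations for a class of nonlinear SPDEs}, Stochastic Process. Appl., 83 (1999).

\bibitem{LTY} M.~Lauri\`ere, X.~Tan, and J.~Yang, \emph{Particle methods with deep learning for stochastic control under partial observation}, arXiv:2606.09055, 2026.

\bibitem{Tsi} B.~S. Tsirelson, \emph{An example of a stochastic differential equation having no strong solution}, Theory Probab. Appl., 20 (1975).

\bibitem{Vil} C.~Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\end{thebibliography}
\end{document}
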